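\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Gev}{\mathbf{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
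\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bdet}{\beta_\ast^{\mathrm{det}}}

\title{Theory-to-Practice Gap for Smooth and Holomorphic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the theory-to-practice gap in operator learning
survives when the target is smooth. The targets are approximated to accuracy
$n^{-\alpha}$ by Deep Operator Networks or neural operators with $n$ weights,
and they lie in a Gevrey class of index $s\ge1$. The inputs range over a
Besov-type ball whose coefficient tails decay at rate $r$. We find the exact
optimal convergence rate in the number of samples, in every $L^p$-norm and for
every $s\ne r+1$. For $s>r+1$ smoothness does not help, and the rate is
$\min\{\alpha,1/p\}$. For $s<r+1$ the gap closes for all finite $p$. In the
uniform norm it stays open even for holomorphic operators: if $\alpha>r$, the
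optimal randomized rate is $r(2\alpha+1)/(2r+1)<\alpha$. The hard instances in
this case are polynomials, and they remain hard under arbitrary exact linear
measurements.
\end{abstract}

\section{Introduction}

Neural networks are widely used as surrogates for expensive models in science
and engineering. The object to be learned is then often the solution operator
of a partial differential equation, and each training sample costs one
numerical simulation. Approximation theory shows that many such targets can be
represented to accuracy $n^{-\alpha}$ with $n$ weights, sometimes with a large
exponent $\alpha$. Whether this is useful depends on whether a comparable
accuracy can be reached from about $n$ samples.

\paragraph{The Theory-to-Practice Gap.}
Following the experiments of Adcock and Dexter \cite{AD}, Grohs and
Voigtlaender \cite{GV} proved that in general it cannot. On the class of all
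functions with parametric rate $\alpha$, the best error from $N$ samples is
$N^{-\beta_\ast}$, and $\beta_\ast$ stays bounded as $\alpha\to\infty$. Grohs,
Lanthaler and Trautner \cite{GLT} sharpened this result and carried it over to
operator learning. There they obtained $\beta_\ast\le1/p$ in $L^p$, and
$\beta_\ast=0$ in the uniform norm.

These proofs, like those in \cite{AG,BGV}, hide a localized bump between the
sample points. Analytic functions cannot be localized in this way. The hardness
result for $\tanh$ networks in \cite{GT} therefore assumes finite precision, so
that the tails of a bump are rounded to zero.

\paragraph{Smooth Operators.}
Many solution operators are holomorphic \cite{CD} or of Gevrey class
\cite{CL}. It is thus important to know whether the gap is present for smooth
targets at all. The effect of regularity constraints is posed as an open
problem in \cite[Section 4]{GLT}, where the gap is expected to be largely
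unaffected. The same section asks whether a restricted class of targets
together with nonlocal data could give better rates.

Smoothness classes on their own are well understood. Finite differentiability
gives no algebraic rate \cite{KLM}, and holomorphy gives a rate fixed by the
decay of the input coefficients \cite{ADM1,ADM2}; see \cite{BFN} for a survey.
These results do not say what happens when networks approximate the target
\emph{faster} than its smoothness guarantees. This is the case in which one
would hope to gain from using them.

We answer this question for inputs with decay rate $r$ and targets with
parametric rate $\alpha$ and Gevrey index $s$. Holomorphic targets have $s=1$.
The optimal rates are as follows (Theorem \ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
 & $L^p$, $p<\infty$ & uniform, randomized & uniform, deterministic\\ \hline
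$s>r+1$ & $\min\{\alpha,\frac1p\}$ & $0$ & $0$\\
$s<r+1$ & $\max\{\alpha,r\}$ & $\max\{r,\frac{r(2\alpha+1)}{2r+1}\}$
        & $\max\{r,\frac{2r\alpha}{2r+1}\}$
\end{tabular}
\end{center}

Our contributions can be summarized as follows.
\begin{itemize}
\item We prove a theory-to-practice gap for holomorphic operators with exact
data, and determine its size. For $\alpha>r$, uniform recovery by randomized
methods loses exactly $(\alpha-r)/(2r+1)$ in the exponent.
\item This gap has a new cause. The hard instances are polynomials, and
arbitrary linear measurements give the same rate as point values.
\item For $p<\infty$ we locate a sharp transition at $s=r+1$. Above it, and
hence under Lipschitz or $C^j$ constraints, the expectation of \cite{GLT} is
correct. Below it the gap disappears, although for $s>1$ the class still
contains localized bumps.
\end{itemize}

The hard polynomials are built from a variant of the recursive tensor sketches
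of Ahle et al.\ \cite{Ahle}, the golfing scheme of Gross \cite{Gross}, and the
greedy tensor decomposition of \cite{FKKV}. Their form is modelled on the
spiked tensor model \cite{RM}. The recovery methods use Occam's razor
\cite{BEHW}, the small-ball method \cite{Men}, and medians of means \cite{LM}.

\subsection{Overview}
Section \ref{sec:setting} describes the setting and states the main result.
Section \ref{sec:poly} constructs the hard polynomials, and Section
\ref{sec:rec} gives matching recovery methods. Section \ref{sec:bump} treats
$s\ge r+1$ and completes the proof. Section \ref{sec:concl} lists what remains
open. The network constructions and two technical lemmas are proved in the
appendices.

\subsection{Notation}
We write $|\cdot|$ for Euclidean norms and $P_S$ for the orthogonal projection
onto $S$. An $\epsilon$-net of a set is a subset that comes within distance
$\epsilon$ of each of its points. Constants $c,C>0$ may change from line to
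line. For quantities depending on $N$, we write $a\lessapprox b$ if
$a\le C_\eta N^\eta b$ for every $\eta>0$. A quantity is \emph{negligible} if it
is $O(N^{-A})$ for every $A$. Both notions are uniform over the targets and over
all indices.

\section{The gap under regularity constraints}\label{sec:setting}

\subsection{Input functions}
Let $\cX=L^2(\Omega)$ with $\Omega=(0,1)^{d_\Omega}$, and let $e_1,e_2,\dots$ be
the orthonormal tensor cosine basis, ordered by increasing maximal frequency.
For $l\ge0$ put $\cX_l=\mathrm{span}\{e_j:2^l\le j<2^{l+1}\}$, and let $u_l$ be
the component of $u$ in $\cX_l$. Fix $r>0$. The inputs range over the compact
convex set
\[
\cK=\{u\in\cX:\ \|u_l\|\le2^{-lr}\text{ for all }l\ge0\},
\]
a ball of Besov type $B^{rd_\Omega}_{2,\infty}$. Let $\mu$ be the law of
\[
\sum_{l\ge0}2^{-l(r+1/2)}\sum_{2^l\le j<2^{l+1}}y_je_j,
\qquad y_j\text{ independent and uniform on }[-1,1].
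\]
It is supported in $\cK$. The set $\cK$ and the measure $\mu$ satisfy the
assumptions on inputs in \cite[Section 3.2]{GLT}. As in that paper, outputs are
scalar. Errors are measured in $\V_p=L^p(\mu)$ for $1\le p<\infty$, and in
$\V_\infty=C(\cK)$.

\subsection{Approximation spaces}
An \textbf{architecture} is a sequence
$\Sigma_1\subset\Sigma_2\subset\dots\subset C(\cK)$ with $0\in\Sigma_1$. Put
$E_n(\cG)=\inf_{\Psi\in\Sigma_n}\|\cG-\Psi\|_{C(\cK)}$ and
\[
\U^\alpha=\{\cG\in C(\cK):\ \|\cG\|_{C(\cK)}\le1,\ E_n(\cG)\le n^{-\alpha}
\text{ for all }n\}.
\]
As in \cite{GV,KLM}, approximation and sampling take place on the input set. In
\cite[Section 3]{GLT} they take place on all of $\cX$.

We need only two properties of the architecture. A \textbf{circuit} is a
feedforward network in which each hidden neuron applies one of the functions
$t$, $t^2$, $t_+=\max\{t,0\}$. Biases count as weights. A circuit can multiply
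two numbers exactly. Let $\cL_d(u)=(\langle u,e_j\rangle)_{j\le d}$.

\begin{assumption}\label{ass}
The following hold for all $A,L,\eta>0$ and all sufficiently large $n$.
\begin{itemize}
\item[(E)] $\Sigma_n$ is covered by $\exp(n^{1+\eta})$ balls of radius $n^{-A}$
in $C(\cK)$.
\item[(C)] Let $\psi$ be a circuit of depth at most $L$, with $d$ inputs and $W$
non-zero weights of magnitude at most $n^A$. If $W+d^2\le n^{1-\eta}$, then
$E_n(\psi\circ\cL_d)\le n^{-A}$.
\end{itemize}
\end{assumption}

The two architectures of \cite{GLT} are as follows. A \textbf{DeepONet} is a map
$\psi\circ\cL_d$, where $\psi$ is a ReLU network. An \textbf{averaging neural
operator} applies a shallow ReLU network pointwise to $(u(x),x)$, then hidden
layers
\[
v\mapsto\Big(W_jv(\cdot)+b_j+\int_\Omega v\Big)_+,
\]
and then another pointwise shallow ReLU network. We use those whose outputs are
constant functions. In either case $\Sigma_n$ consists of the models with at most
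$n$ non-zero weights, all of magnitude at most $1$, and with depth at most
$\ell(n)$. For DeepONets we also require $d\le n$.

\begin{proposition}\label{prop:arch}
If $\ell$ is non-decreasing and unbounded, and $\ell(n)=n^{o(1)}$, then both
architectures satisfy Assumption \ref{ass}.
\end{proposition}

The proof is in Appendix \ref{app:nn}. Unbounded depth is the relevant case,
since ReLU networks of fixed depth cannot approximate a smooth non-affine
function at arbitrarily high rates \cite{PV,Yar}.

By (E), every subset $\U$ of $\U^\alpha$ has the following property:
\begin{equation}\label{eq:net}
\U\text{ has a $4n^{-\alpha}$-net of cardinality at most }e^{H_n},
\qquad H_n\le C_\eta n^{1+\eta}\text{ for all }n\in\N,\ \eta>0.
\end{equation}

\subsection{Gevrey classes}
Fix $R>0$. For $s\ge1$, let $\Gev^s$ consist of the restrictions to $\cK$ of maps
$\cG$ that are $C^\infty$ near $\cK$ and whose Fr\'echet derivatives satisfy
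\begin{equation}\label{eq:gevrey}
\|D^j\cG(u)\|\le R^j(j!)^s\qquad(j\ge0)
\end{equation}
for all $u\in\cK$. We fix one such extension for each element. By Cauchy's
estimate and polarization, $\Gev^1$ contains every map that is holomorphic and
bounded by $1$ on the complex $(e/R)$-neighbourhood of $\cK$.

\subsection{Sample complexity}
We use the algorithms of \cite{GLT,GV}. A deterministic method $\cA$ maps the
values of $\cG$ at $N$ fixed points of $\cK$ to an element of $\V$. Its error on
$\U$ is $\sup_{\cG\in\U}\|\cG-\cA(\cG)\|_\V$. A randomized method is a measurable
random choice of a deterministic method that uses at most $N$ points in
expectation. Its error is $\sup_{\cG\in\U}\E\|\cG-\cA(\cG)\|_\V$. The infima of
these errors are denoted by $e_N^{\mathrm{det}}$ and $e_N^{\mathrm{ran}}$. Put
\[
\beta_\ast(\U,\V)=\sup\{\beta\ge0:\ e_N^{\mathrm{ran}}=O(N^{-\beta})\},
\]
and define $\bdet(\U,\V)$ in the same way. Clearly $\bdet\le\beta_\ast$. To bound
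these rates from above, it suffices to bound the errors from below along a
subsequence. We do so by the usual reduction to an average case.

\begin{lemma}\label{lem:pair}
Let $F$ be a random element of $C(\cK)$ that lies in a Borel subset $\U'$ of $\U$
with probability at least $9/10$. Suppose that for any $2N$ points there are
$F_1,F_2$, each distributed as $F$, which with probability at least $1/2$ agree
at these points and satisfy $\|F_1-F_2\|_\V\ge\epsilon$. Then
$e_N^{\mathrm{ran}}\ge\epsilon/20$.
\end{lemma}

\begin{proof}
Let $\cA$ be deterministic and use at most $2N$ points. With probability at
least $3/10$, both $F_i$ lie in $\U'$, produce the same output, and are at
distance at least $\epsilon$. The triangle inequality gives
$2\E[1_{F\in\U'}\|F-\cA(F)\|_\V]\ge3\epsilon/10$. A randomized method uses at
most $2N$ points with probability at least $1/2$. Now apply Fubini's theorem.
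\end{proof}

The lemma also holds with linear functionals in place of point evaluations.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\alpha,r,R>0$ and $s\ge1$, let Assumption \ref{ass} hold, and put
$\U=\U^\alpha\cap\Gev^s$.
\begin{itemize}
\item[(i)] If $s<r+1$, then
\[
\beta_\ast(\U,C(\cK))=\max\Big\{r,\frac{r(2\alpha+1)}{2r+1}\Big\},\qquad
\bdet(\U,C(\cK))=\max\Big\{r,\frac{2r\alpha}{2r+1}\Big\}.
\]
\item[(ii)] If $s<r+1$ and $1\le p<\infty$, then
$\beta_\ast(\U,\V_p)=\bdet(\U,\V_p)=\max\{\alpha,r\}$.
\item[(iii)] If $s>r+1$ and $1\le p\le\infty$, then
$\beta_\ast(\U,\V_p)=\bdet(\U,\V_p)=\min\{\alpha,1/p\}$.
\item[(iv)] If $s=r+1$, then $\beta_\ast(\U,\V_p)\le C(r,R)$ for all $\alpha$
and $p$.
\end{itemize}
The rates in (i) and (ii) are unchanged if arbitrary linear functionals may be
used in place of point values.
\end{theorem}

In particular, the sampling rate stays bounded as $\alpha\to\infty$ if and only
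if $s\ge r+1$. The theorem also settles the specific example raised in
\cite{GLT}.

\begin{corollary}\label{cor:lip}
Let $\mathbf F$ be the set of $1$-Lipschitz maps on $\cK$, or the set of $C^j$
maps whose derivatives up to a fixed order $j$ are bounded by $1$ on $\cK$. Then
$\beta_\ast(\U^\alpha\cap\mathbf F,\V_p)=\beta_\ast(\U^\alpha,\V_p)
=\min\{\alpha,1/p\}$ for $1\le p\le\infty$.
\end{corollary}

We will use three classical inequalities.
\begin{itemize}
\item \emph{Hypercontractivity} \cite[Chapters 9 and 11]{OD}. A polynomial $X$ of
degree at most $k$ in independent random signs, or in independent Gaussians,
satisfies $\|X\|_{L^t}\le(t-1)^{k/2}\|X\|_{L^2}$ for $t\ge2$.
\item \emph{L\'evy's inequality} \cite{Led}. An $L$-Lipschitz function on the unit
sphere of $\R^d$, $d\ge2$, differs from its mean by more than $t$ with
probability at most $2\exp(-cdt^2/L^2)$.
\item \emph{The Carbery--Wright inequality} \cite[Theorem 7]{CW}. There is an
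absolute constant $C$ such that
\begin{equation}\label{eq:cw}
\|P\|_{L^{2p}(\pi)}\le C^k\|P\|_{L^p(\pi)}\qquad(1\le p<\infty)
\end{equation}
for every log-concave probability measure $\pi$ on $\R^d$ and every polynomial
$P$ of degree at most $k$ with values in a Banach space.
\end{itemize}
Inequality \eqref{eq:cw} extends to continuous polynomials and compactly
supported log-concave measures on $\cX$. Indeed, the coordinate projections
preserve log-concavity and converge to the identity uniformly on compact sets.

\section{A gap for polynomials}\label{sec:poly}

\begin{proposition}\label{prop:hard}
For every $s\ge1$, the rates of $\U=\U^\alpha\cap\Gev^s$ are at most the values
given in Theorem \ref{thm:main}(i) and (ii). This remains true if the targets
are restricted to polynomials and arbitrary linear functionals are allowed.
\end{proposition}

\paragraph{Outline}
We hide a single monomial, chosen among $m\gg N$ candidates. It is computed by a
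very small network. On average, $N$ linear measurements capture only a fraction
$N/m$ of its energy. Since the data are exact, this fraction must be cancelled
exactly by a second polynomial. The difficulty is that the correction must also
be approximable at rate $\alpha$, whereas a general polynomial of this kind needs
about $m$ weights.

We take the correction from the range of the adjoint of a tensor sketch. Such
polynomials cost only about $N$ weights. A typical one is also flat, in the sense
that its supremum is not much larger than its mean size.

\subsection{Tensors and sketches}
Fix a power of two $q$ and an integer $a$ with $4\le a\le q-4$. Let $d$ tend to
infinity through powers of two, and put
\[
m=d^q,\qquad N=d^a,\qquad M=Nd.
\]
In this section constants may depend on $q$ and $a$, but not on $d$. All
statements are for sufficiently large $d$. At the end we let $a,q\to\infty$, so
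that explicit factors such as $d^3$ do not affect the rates.

Let $2^l=qd$, and split the coordinates of $(qd)^ru_l$ into
$x_1,\dots,x_q\in\R^d$. As $u$ ranges over $\cK$, the vector $(x_1,\dots,x_q)$
ranges over the unit ball of $\R^{qd}$. For $T\in\bT=(\R^d)^{\otimes q}$ put
\[
\cG_T(u)=\langle T,x_1\otimes\dots\otimes x_q\rangle,\qquad
\|T\|_\vee=\max_{|w_1|=\dots=|w_q|=1}\langle T,w_1\otimes\dots\otimes w_q\rangle
\le|T|.
\]
Then
\begin{equation}\label{eq:tensor}
q^{-q/2}\|T\|_\vee\le\|\cG_T\|_{C(\cK)}\le\|T\|_\vee,\qquad
\sup_{u\in\cK}\|D^j\cG_T(u)\|\le Cm^r\|T\|_\vee,
\end{equation}
and the derivatives of order $j>q$ vanish. For any $2N$ linear functionals there
is a subspace $S\subset\bT$ with $\dim S\le2N$ such that they all vanish on
$\cG_T$ whenever $T\perp S$. Below, $S$ denotes such a subspace.

\begin{lemma}[Sketches]\label{lem:sketch}
There is a random linear map $\Pi:\bT\to\R^M$ such that, with
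$\Gamma=\Pi^\top\Pi-\mathrm{id}$, the following hold for every $S$ and $T$.
\begin{itemize}
\item[(a)] $\E|\Pi T|^2=|T|^2$ and $\E|P_S\Gamma T|^2\le C|T|^2/d$.
\item[(b)] $\E\|\Gamma T\|_\vee\le Cd^2|T|/\sqrt M$.
\item[(c)] If $g\in\R^M$ and $g_0\in\bT$ are standard Gaussian and independent of
$\Pi$, then $\E\|\Pi^\top g\|_\vee+\E\|g_0\|_\vee\le C\sqrt d$.
\item[(d)] The map $(x_1,\dots,x_q)\mapsto\Pi(x_1\otimes\dots\otimes x_q)$ is a
circuit of depth at most $C$, with at most $CNd^2$ weights of magnitude at most
$1$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:sketch}. Let $J=\lceil2q\alpha\rceil$, take
independent copies $\Pi_1,\dots,\Pi_J$ of $\Pi$, and define
\[
\Phi z=m^{-\alpha}z_0+\sum_{j=1}^J\Pi_j^\top z_j,\qquad
z=(z_0,z_1,\dots,z_J)\in\bT\times(\R^M)^J.
\]
Let $\be$ be chosen uniformly among the $m$ standard basis tensors,
independently of $\Phi$.

\begin{lemma}[Exact cancellation]\label{lem:cancel}
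For every $S$ there is a vector $z=z(\be,\Phi)$ with $\be-\Phi z\perp S$, and a
decomposition $\Phi z=T'+T''$, such that
\[
\E|z|+\E|T'|\le C\sqrt{N/m},\qquad \E\|T''\|_\vee\le Cd^{3/2}/\sqrt m .
\]
In particular, $\E\|\Phi z\|_\vee\to0$ as $d\to\infty$, uniformly in $S$.
\end{lemma}

\begin{proof}
Put $v_0=P_S\be$, so that $\E|v_0|^2\le2N/m$. For $1\le j\le J$ put
\[
z_j=\Pi_jv_{j-1},\qquad v_j=v_{j-1}-P_S\Pi_j^\top z_j=-P_S\Gamma_jv_{j-1}\in S,
\]
and let $z_0=m^\alpha v_J$. The sum telescopes, giving $P_S\Phi z=v_0=P_S\be$.

Since $\Pi_j$ is independent of $v_{j-1}$, Lemma \ref{lem:sketch}(a) gives
$\E|v_j|^2\le Cd^{-j}N/m$ and $\E|z_j|^2=\E|v_{j-1}|^2$. As $d^J\ge m^{2\alpha}$,
this bounds $\E|z|$. Finally, $\Pi_j^\top z_j=v_{j-1}+\Gamma_jv_{j-1}$. We may
therefore take $T'=\sum_{j=0}^Jv_j$ and $T''=\sum_{j=1}^J\Gamma_jv_{j-1}$. Lemma
\ref{lem:sketch}(b) gives the bound on $T''$.
\end{proof}

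\begin{lemma}[Membership]\label{lem:member}
Let $\|T\|_\vee\le d^{-3\alpha}m^{-r}$. Then $\cG_T\in\U^\alpha\cap\Gev^1$ if the
following hold, with distances measured in $\|\cdot\|_\vee$.
\begin{itemize}
\item[(a)] For each integer $1\le t\le N$, $T$ is within $\frac12(2td^3)^{-\alpha}$
of a sum of at most $t$ rank-one tensors of norm at most $1$.
\item[(b)] $T$ is within $\frac12(md^3)^{-\alpha}$ of a tensor
$\lambda\be+\sum_{j=1}^J\Pi_j^\top z_j$ with $|\lambda|\le1$ and $|z_j|\le m$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:tensor}, $\cG_T\in\Gev^1$ and $E_n(\cG_T)\le n^{-\alpha}$ for
$n\le d^3$.

For larger $n$, let $1\le t\le m$ and $n\ge td^3$. Consider a circuit $\psi$ of
bounded depth, with $2qd$ inputs and at most $Ctd^2$ weights bounded by a fixed
power of $d$. With $\eta=1/(2q+6)$ we have $n^{1-\eta}\ge td^{5/2}$. Hence (C)
gives $E_n(\psi\circ\cL_{2qd})\le\frac12n^{-\alpha}$. A sum of at most $t$
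rank-one tensors of norm at most $1$ defines such a circuit. So does the tensor
in (b), with $t=N$.

For $d^3\le n<Nd^3$ use (a) with $t=\lfloor n/d^3\rfloor$. For $Nd^3\le n<md^3$
use (b). For $n\ge md^3$ expand $T$ in the standard basis and take $t=m$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}
The class $\U^\alpha$ shrinks as $\alpha$ grows, and the claimed bounds are
continuous in $\alpha$. It therefore suffices to treat $\alpha>r+\frac12$ in the
first case below and $\alpha>r$ in the other two. The values of $a$ chosen below
then satisfy $4\le a\le q-4$ for large $q$.

\paragraph{Deterministic methods in $C(\cK)$}
Put
\[
a=\Big\lceil q\,\frac{2r+1}{2\alpha}\Big\rceil,\qquad
\epsilon=\sqrt m\,N^{-\alpha}d^{-3\alpha-3},
\]
so that $m^{-r}d^{-4\alpha-3}\le\epsilon\le m^{-r}d^{-3\alpha-3}$. Given $S$,
Markov's inequality provides a realization for which the bounds of Lemma
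\ref{lem:cancel} hold without expectations. Let $T=\epsilon(\be-\Phi z)$. Then
$T\perp S$ and $\epsilon/2\le\|T\|_\vee\le2\epsilon$.

We check Lemma \ref{lem:member}. Condition (b) holds because the term
$\epsilon m^{-\alpha}z_0$ has norm at most $d^{-3}(md^3)^{-\alpha}$. For (a), start
from $T'$, and repeatedly subtract the projection of the remainder onto its
best-correlated unit rank-one tensor. While the remainder has
$\|\cdot\|_\vee$-norm greater than $|T'|/\sqrt t$, each step lowers its squared
Euclidean norm by more than $|T'|^2/t$. Thus fewer than $t$ rank-one tensors,
each of norm at most $|T'|\le1$, approximate $T'$ to within $|T'|/\sqrt t$.
Including $\be$, we obtain an approximation of $T$ by at most $t$ terms, with
error at most
\[
C\epsilon\Big(\sqrt{\frac N{tm}}+\frac{d^{3/2}}{\sqrt m}\Big)
\le\epsilon d^2\sqrt{\frac N{tm}}
=d^{-3\alpha-1}N^{-\alpha}\Big(\frac Nt\Big)^{1/2}
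\le\frac{(td^3)^{-\alpha}}d .
\]
The last step uses $\alpha\ge\frac12$. This proves (a).

The targets $\cG_T$ and $0$ both lie in $\U$ and give the same data. Hence
$e_N^{\mathrm{det}}\ge c\epsilon$, and $\bdet\le(rq+4\alpha+3)/a$. As
$q\to\infty$, this tends to $2r\alpha/(2r+1)$.

\paragraph{Randomized methods in $C(\cK)$}
Here the distribution of the target must not depend on $S$. Put
\[
a=\Big\lceil q\,\frac{2r+1}{2\alpha+1}\Big\rceil,\qquad
\sigma=\frac{(Nd^3)^{-\alpha}}d,\qquad
\epsilon=\frac\sigma d\sqrt{\frac mN}.
\]
Then $m^{-r}d^{-4\alpha-3}\le\epsilon\le m^{-r}d^{-3\alpha-2}$ and
$\sigma d\le\epsilon$. Let $\xi$ be a random sign and $g=(g_0,\dots,g_J)$ a
standard Gaussian vector, with $\xi,g,\be,\Phi$ independent. Put
\[
T_1=\xi\epsilon\be+\sigma\Phi g .
\]
By Lemma \ref{lem:sketch}(c), with probability tending to $1$ we have
$\|\Phi g\|_\vee\le d^{3/4}$, $\|g_0\|_\vee\le d^{3/4}$ and $|g|\le m$. On this
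event Lemma \ref{lem:member} applies: for (a) keep only $\xi\epsilon\be$, and for
(b) drop only $\sigma m^{-\alpha}g_0$. Thus $\cG_{T_1}\in\U$.

Given $S$, take $z$ from Lemma \ref{lem:cancel} and put $h=2\xi\epsilon z/\sigma$.
Then $\E|h|\le C/d$. Conditionally on $(\xi,\be,\Phi)$, the laws of $g$ and $g+h$
have total variation distance at most $|h|$. There is therefore a conditionally
standard Gaussian vector $g'$ that equals $g+h$ with probability at least
$1-C/d$. The tensor $T_2=-\xi\epsilon\be+\sigma\Phi g'$ has the same law as
$T_1$. With probability tending to $1$,
\[
T_1-T_2=2\xi\epsilon(\be-\Phi z)\perp S,\qquad\|T_1-T_2\|_\vee\ge\epsilon .
\]
Lemma \ref{lem:pair} gives $e_N^{\mathrm{ran}}\ge c\epsilon$, and hence
$\beta_\ast\le(rq+4\alpha+3)/a$. As $q\to\infty$, this tends to
$r(2\alpha+1)/(2r+1)$.

\paragraph{Randomized methods in $L^p(\mu)$}
Let $T_1=\sigma g_0$, now with $\sigma=(md^3)^{-\alpha}/d$. With probability
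tending to $1$, Lemma \ref{lem:member} applies with $a=4$ and all approximants
equal to zero. Consider $m/2$ functionals and the corresponding subspace $S$, of
dimension at most $m/2$. The reflection $T_2=P_ST_1-P_{S^\perp}T_1$ has the same
law as $T_1$ and gives the same data. Moreover, $|T_1-T_2|\ge\sigma\sqrt m$ with
probability tending to $1$.

Under $\mu$, the coordinates of $x_1,\dots,x_q$ are independent and centred, with
variance $1/(3qd)$. By \eqref{eq:cw},
\[
\|\cG_T\|_{L^p(\mu)}\ge\|\cG_T\|_{L^1(\mu)}\ge c\|\cG_T\|_{L^2(\mu)}
=c(3q)^{-q/2}|T|/\sqrt m .
\]
Lemma \ref{lem:pair} gives $e^{\mathrm{ran}}_{m/4}\ge c\sigma$. Thus
$\beta_\ast\le\alpha+(3\alpha+1)/q$, and we let $q\to\infty$. \qed

\begin{remark}
Suppose the radii $2^{-lr}$ in the definition of $\cK$ are replaced by
$1/(l+1)$. After rescaling the $x_j$, the estimate \eqref{eq:tensor} holds for
every $r>0$, and the proof gives $\beta_\ast(\U,C(\cK))=0$. On this compact set,
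the absence of any algebraic uniform rate found in \cite{GLT} persists for
holomorphic targets and arbitrary linear measurements.
\end{remark}

\section{Recovery below the critical index}\label{sec:rec}

\paragraph{Outline}
The set $\cK$ is covered by $e^{Ck}$ balls of radius $k^{-r}$. If $s<r+1$, then on
each ball the target agrees with a polynomial of degree $k$ up to an error
$k^{-ck}$. We can choose $k$ so that this error is negligible while every factor
$C^k$ is $N^{o(1)}$. The problem then reduces to polynomials, whose $L^p$-norms
are comparable up to such factors.

\paragraph{Choice of degree}
For large $N$, let $k=2^{l_0}$ be the power of two with
$k\le\log N/\sqrt{\log\log N}<2k$. For all fixed $c,C>0$,
\begin{equation}\label{eq:k}
(Cl_0)^{Ck}\lessapprox1,\qquad k^{-ck}\text{ is negligible}.
\end{equation}
Let $u,v$ lie in a convex set on which \eqref{eq:gevrey} holds, with
$\|u-v\|\le Cl_0k^{-r}$. The Taylor polynomial of degree $k$ at $v$ then differs
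from $\cG(u)$ by at most
\begin{equation}\label{eq:taylor}
((k+1)!)^{s-1}(CRl_0k^{-r})^{k+1}\le(C'l_0k^{s-1-r})^{k+1}.
\end{equation}
This is negligible if $s<r+1$.

\subsection{Approximation in $L^p(\mu)$}
For finite $p$, interpolation of random samples suffices. The argument applies
to more general measures and to Banach-valued operators.

\begin{proposition}\label{prop:Lp}
Let $\pi$ be a probability measure with compact support $\cK_0\subset\cX$, let
$\cY$ be a Banach space, and let $1\le p<\infty$. Let $\U$ be a subset of the unit
ball of $C(\cK_0;\cY)$ that satisfies \eqref{eq:net}. Draw $N$ independent points
from $\pi$. With probability at least $1-1/N$, all $\cG,\cG'\in\U$ that agree at
these points satisfy the following.
\begin{itemize}
\item[(a)] $\|\cG-\cG'\|_{L^p(\pi)}\lessapprox N^{-\min\{\alpha,1/p\}}$.
\item[(b)] $\|\cG-\cG'\|_{L^p(\pi)}\lessapprox N^{-\alpha}$, provided that $\pi$ is
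log-concave, the elements of $\U$ satisfy \eqref{eq:gevrey} on $\cK_0$ with
$s<r+1$, and
\begin{equation}\label{eq:smallball}
\pi\{u:\|u-v\|\le\rho\}\ge\exp(-C\rho^{-1/r})\qquad(v\in\cK_0,\ 0<\rho\le1).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
For $n\le N$ and $\Psi,\Psi'$ in the $n$-th net, consider the set
$\{\|\Psi-\Psi'\|>8n^{-\alpha}\}$. By a union bound, with probability at least
$1-1/N$ each of these sets either contains a sample point or has measure at most
$2(H_n+\log N)/N$. Assume this event.

Put $F=\cG-\cG'$, and let $\Psi,\Psi'$ be net elements nearest to $\cG,\cG'$. Their
set contains no sample point, and it contains $\{\|F\|>16n^{-\alpha}\}$. Hence
\begin{equation}\label{eq:quantile}
\pi\{\|F\|>16n^{-\alpha}\}\lessapprox n/N\qquad(1\le n\le N).
\end{equation}
Since $\|F\|\le2$, summing over dyadic $n$ gives
$\|F\|_{L^p(\pi)}^p\lessapprox N^{-\alpha p}+N^{-1}\sum_{2^j\le N}2^{j(1-\alpha p)}$.
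This proves (a).

For (b), fix $0<\eta<1$ and put $n=\lceil N^{1-\eta}\rceil$ and
$\epsilon=16n^{-\alpha}$. The support $\cK_0$ is convex. Let $B$ be a closed ball
of radius $k^{-r}$ centred in $\cK_0$, and let $P$ be the Taylor polynomial of $F$
of degree $k$ at its centre. By \eqref{eq:taylor}, $\|F-P\|\le\epsilon$ on
$B\cap\cK_0$ for large $N$.

The conditional measure $\pi_B$ is log-concave. By \eqref{eq:k},
\eqref{eq:smallball} and \eqref{eq:quantile}, it satisfies
$\pi_B\{\|P\|>2\epsilon\}\lessapprox N^{-\eta}$. H\"older's inequality and
\eqref{eq:cw} give, for large $N$,
\[
\|P\|_{L^p(\pi_B)}
\le2\epsilon+\pi_B\{\|P\|>2\epsilon\}^{1/(2p)}C^k\|P\|_{L^p(\pi_B)}
\le2\epsilon+\tfrac12\|P\|_{L^p(\pi_B)}.
\]
Thus $\|F\|_{L^p(\pi_B)}\le5\epsilon$. By \eqref{eq:smallball}, a maximal
$k^{-r}$-separated subset of $\cK_0$ has at most $e^{Ck}$ points. Summing over the
corresponding balls gives $\|F\|_{L^p(\pi)}\lessapprox N^{-\alpha(1-\eta)}$. Since
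$\eta$ was arbitrary, (b) follows.
\end{proof}

Our measure $\mu$ is log-concave, and it satisfies \eqref{eq:smallball}. To see
the latter, fix $l_1$. In each block $l\le l_1$, require each $y_j$ to lie within
$2^{-(l_1-l)(r+1)}$ of its value at $v$. This event has probability at least
$\exp(-C2^{l_1})$, and it implies $\|u-v\|\le C2^{-l_1r}$.

\subsection{Approximation in $C(\cK)$}
Throughout this subsection, $s<r+1$ and $\cG\in\U=\U^\alpha\cap\Gev^s$.

\begin{proposition}\label{prop:unif}
The rates $\beta_\ast(\U,C(\cK))$ and $\bdet(\U,C(\cK))$ are at least the values
given in Theorem \ref{thm:main}(i).
\end{proposition}

\paragraph{Polynomial components}
Put $I=kl_0$. Let $Z_0=\cX_0\oplus\dots\oplus\cX_{l_0}$, and let $Z_i=\cX_{l_0+i}$
for $1\le i\le I$. With $d_i=2^ik$, we have $d_i\le\dim Z_i$ and
$\dim(Z_0\oplus\dots\oplus Z_i)\le2d_i$. Let $\bS$ be the product of the unit
spheres of $Z_0,\dots,Z_I$, with its uniform probability measure. For a
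multi-index $\nu=(\nu_0,\dots,\nu_I)$ with $|\nu|=\sum_i\nu_i\le k$, let $V_\nu$ be
the space of polynomials that are homogeneous of degree $\nu_i$ in the $i$-th
block, for each $i$. Their norms $\|\cdot\|_p$ are taken on $\bS$.

For each $l\le l_0$, take a smallest $k^{-r}$-net of the ball of radius
$2^{-lr}-k^{-r}$ in $\cX_l$. Let $\cV\subset Z_0$ be the sum of these nets. Then
\[
\#\cV\le\prod_{l\le l_0}\big(3\cdot2^{(l_0-l)r}\big)^{2^l}\le e^{Ck},\qquad
\#\{\nu\}=\binom{k+I+1}{k}\le(Cl_0)^k .
\]
So the number of pairs $(v,\nu)$ is $\lessapprox1$.

For $v\in\cV$, $t\in\R^{I+1}$ and $\omega\in\bS$, put
$u(v,t,\omega)=v+\sum_it_id_i^{-r}\omega_i$. This point lies in $\cK$ if all
$|t_i|\le1$. Whenever it lies in $\cK$ and all $|t_i|\le3l_0$, estimate
\eqref{eq:taylor} gives
\begin{equation}\label{eq:expand}
\cG(u(v,t,\omega))=\sum_{|\nu|\le k}t^\nu P_{v,\nu}(\omega)+\text{negligible},
\end{equation}
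where the \textbf{components} of $\cG$ are
\[
P_{v,\nu}(\omega)=\frac1{\nu!}\Big(\prod_id_i^{-r\nu_i}\Big)
D^{|\nu|}\cG(v)[\omega_0^{\nu_0},\dots,\omega_I^{\nu_I}]\in V_\nu .
\]

\begin{lemma}[Reduction to components]\label{lem:reduce}\leavevmode
\begin{itemize}
\item[(a)] $\|P_{v,\nu}\|_\infty\lessapprox(\dim V_\nu)^{-r'}$ for each fixed
$0<r'<r$.
\item[(b)] Up to a negligible error, $P_{v,\nu}(\omega)$ is a linear combination
of $\lessapprox1$ values of $\cG$ on $\cK$, with coefficients of size
$\lessapprox1$. The points and coefficients do not depend on $\cG$.
\item[(c)] Suppose that $\widehat P_{v,\nu}\in V_\nu$ and
$\|P_{v,\nu}-\widehat P_{v,\nu}\|_\infty\le\epsilon$ for all $(v,\nu)$. From these
one can form $\widehat\cG\in C(\cK)$ with $|\widehat\cG|\le1$ and
$\|\cG-\widehat\cG\|_{C(\cK)}\lessapprox\epsilon+\text{negligible}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $j=|\nu|$ and $m_\nu=\prod_{\nu_i>0}(d_i/\nu_i)^{\nu_i}$. Since
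$\nu_i\le k\le d_i$,
\[
\dim V_\nu\le\prod_i\binom{2d_i+\nu_i}{\nu_i}\le(3e)^km_\nu,\qquad
\prod_i2^{i\nu_i}\le m_\nu .
\]
For $\eta>0$, the multinomial theorem gives
$\frac{j!}{\nu!}\prod_i2^{-\eta i\nu_i}\le(\sum_i2^{-\eta i})^j$. Hence
$j!/\nu!\le C_\eta^km_\nu^\eta$. Also $(\nu!)^{s-1}\le\prod_i\nu_i^{r\nu_i}$,
because $0\le s-1\le r$. Therefore
\[
\|P_{v,\nu}\|_\infty\le R^j\Big(\frac{j!}{\nu!}\Big)^s(\nu!)^{s-1}
\prod_id_i^{-r\nu_i}\le C_\eta^k\,m_\nu^{-r+\eta s}.
\]
Take $\eta=(r-r')/s$.

(b) A finite-dimensional space of continuous functions on a compact set has
interpolation points whose Lagrange functions are bounded by $1$: choose the
points to maximize the absolute value of the interpolation determinant. Apply
this to the polynomials of degree at most $k$ in $t\in[-1,1]^{I+1}$. Interpolate
\eqref{eq:expand} in $t$, and read off the coefficient of $t^\nu$.

It remains to show that a polynomial $f$ of degree at most $k$, bounded by $1$ on
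the cube, has coefficients bounded by $C^k$. A univariate polynomial of degree at
most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $C^k$ on the complex
disc of radius $2$. Applied on lines through $0$, this bounds $f$ on the doubled
cube. Applied next to $\zeta\mapsto f(\operatorname{Re}w+\zeta\operatorname{Im}w)$,
it bounds $f(w)$ on the complex unit polydisc. Cauchy's estimate gives the claim.

(c) The relatively open sets $\{u\in\cK:\|P_{Z_0}u-v\|<3l_0k^{-r}\}$, $v\in\cV$,
cover $\cK$. Let $u$ lie in one of them. Its truncation to
$Z_0\oplus\dots\oplus Z_I$ lies in $\cK$ and equals $u(v,t,\omega)$ for some
$\omega$ and some $t$ with all $|t_i|\le3l_0$. The truncation changes $\cG(u)$ by
at most $Ck^{-kr}$.

By homogeneity, $\sum_\nu t^\nu\widehat P_{v,\nu}(\omega)$ is a polynomial in $u$.
By \eqref{eq:k} and \eqref{eq:expand}, it approximates $\cG$ on this set with the
claimed error. Combine these polynomials by a continuous partition of unity, and
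clip the result to $[-1,1]$.
\end{proof}

\begin{lemma}[Recovery of one component]\label{lem:comp}
Let $P=P_{v,\nu}$ and $m=\dim V_\nu$. From $\lessapprox N$ values of $\cG$, one
can obtain $\widehat P\in V_\nu$ such that $\|P-\widehat P\|_\infty$ is
\begin{itemize}
\item[(a)] negligible, by a deterministic method, if $m\le N$;
\item[(b)] $\lessapprox\sqrt m\,N^{-\alpha}$, by a deterministic method;
\item[(c)] $\lessapprox\sqrt{m/N}\,N^{-\alpha}$ outside an event of negligible
probability, by a randomized method.
\end{itemize}
\end{lemma}

The point of (c) is the following. Uniform Monte Carlo estimation of a polynomial
in $d_i$ variables costs an extra factor $\sqrt{d_i}$. We split $P$ into
martingale differences, so that concentration on the $i$-th sphere recovers
exactly this factor.

\begin{proof}
By Lemma \ref{lem:reduce}(b), we can evaluate $P$ with negligible error.
Interpolation in $V_\nu$ with Lagrange functions bounded by $1$ proves (a).

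Let $\cP$ be the set of $(v,\nu)$-components of the net \eqref{eq:net} with $n=N$,
so that $\log\#\cP\lessapprox N$. By Lemma \ref{lem:reduce}(b), there is a number
$\delta$ independent of $\cG$, with $N^{-\alpha}\le\delta\lessapprox N^{-\alpha}$,
such that $\|P-P^\circ\|_\infty\le\delta$ for some $P^\circ\in\cP$.

\smallskip\noindent\textbf{Step 1: Properties of $V_\nu$.}
The product of the orthogonal groups of the $Z_i$ acts transitively on $\bS$. The
reproducing kernel $\kappa$ of an invariant subspace of $V_\nu$ therefore has
constant diagonal, equal to the dimension of the subspace. Hence
\begin{equation}\label{eq:nik}
\|\kappa(x,\cdot)\|_2\le\sqrt m,\qquad
\|Q\|_\infty\le\sqrt m\,\|Q\|_2\quad(Q\in V_\nu).
\end{equation}
At a standard Gaussian point $(g_i)$, the value of $Q$ is the product of the
independent variables $\prod_i|g_i|^{\nu_i}$ and $Q(\omega)$. Hypercontractivity
thus gives $\|Q\|_4^4\le9^k\|Q\|_2^4$. Bernstein's inequality on great circles
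shows that $Q$ is $\nu_i\|Q\|_\infty$-Lipschitz in $\omega_i$, for the geodesic
distance.

Put $\Delta_0Q=Q(\omega)$. For $i\ge1$ put $\Delta_iQ=Q(\omega)-Q(O\omega)$, where
$\omega$ is uniform on $\bS$ and $O$ is an independent Haar-distributed orthogonal
map of the $i$-th block. Let $\varrho$ be the $L^2$-distance from $Q$ to its
average over $\omega_i$. Then $\|\Delta_iQ\|_2^2=2\varrho^2$. For fixed $O$, the
polynomial $Q-Q\circ O$ lies in $V_\nu$ and has $L^2$-norm at most $2\varrho$.
Consequently, for all $i$,
\begin{equation}\label{eq:hyper}
\|\Delta_iQ\|_4^4\le2\cdot9^k\|\Delta_iQ\|_2^4 .
\end{equation}

\smallskip\noindent\textbf{Step 2: Selection from the net.}
Fix $i$. By \eqref{eq:hyper} and the Paley--Zygmund inequality,
$|\Delta_iQ|\ge\frac12\|\Delta_iQ\|_2$ with probability at least $9^{-k-1}$. Draw
$\lceil9^{k+1}(2\log\#\cP+\log^2N)\rceil\lessapprox N$ independent copies of
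$(\omega,O)$. Outside an event of negligible probability, every $Q\in\cP-\cP$
satisfies this inequality at some sample.

Choose $P_i\in\cP$ to minimize the largest discrepancy between $\Delta_iP_i$ and
the computed values of $\Delta_iP$. If $|\Delta_i(P-P^\circ)|\le\tau$ at all
samples, then $|\Delta_i(P_i-P^\circ)|\le2\tau+\text{negligible}$ there. It follows
that
\begin{equation}\label{eq:select}
\|\Delta_i(P_i-P^\circ)\|_2\le4\tau+\text{negligible}.
\end{equation}
For (b), take $i=0$ and $\tau=\delta$, and fix one good sample set. It does not
depend on $\cG$. Then $\|P-P_0\|_2\le6\delta$, and \eqref{eq:nik} proves (b).

For (c), put $\tau_i=\delta k\log N/\sqrt{\min\{d_i,N\}}$. We have
$|\Delta_i(P-P^\circ)|\le\tau_i$ outside an event of negligible probability. This
is trivial for $i=0$. For $i\ge1$ it is L\'evy's inequality in $\omega_i$, with the
other blocks fixed. In particular $\|\Delta_i(P-P^\circ)\|_2\le\tau_i+\text{negligible}$.
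A union bound over the samples and \eqref{eq:select} now show that, outside an
event of negligible probability,
\begin{equation}\label{eq:resid}
\|\Delta_iQ_i\|_2\le6\tau_i,\qquad Q_i=P-P_i,\quad0\le i\le I .
\end{equation}

\smallskip\noindent\textbf{Step 3: Monte Carlo correction.}
Put $M_iQ=\E[\Delta_iQ\mid\omega_0,\dots,\omega_i]$. These are the martingale
differences of $Q$, so $\sum_iM_iQ=Q$. Averaging over a block is the same as
averaging over its orthogonal group. Hence $M_iV_\nu$ is an invariant subspace of
$V_\nu$. Since $I\lessapprox1$, it suffices to estimate each
$M_iP=M_iP_i+M_iQ_i$, where $M_iP_i$ is known.

If $d_i>N$, estimate $M_iQ_i$ by zero. By \eqref{eq:nik} and \eqref{eq:resid}, the
error is at most $6\sqrt m\,\tau_i\lessapprox\sqrt{m/N}\,N^{-\alpha}$.

If $d_i\le N$, let $\kappa$ be the reproducing kernel of $M_iV_\nu$. Then
\[
M_iQ_i(x)=\E[\kappa(x,\omega)\Delta_iQ_i],\qquad
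\|\kappa(x,\cdot)\Delta_iQ_i\|_2\le\|\kappa(x,\cdot)\|_4\|\Delta_iQ_i\|_4
\lessapprox\sqrt m\,\tau_i .
\]
Draw $\lceil d_i\log^2N\rceil$ groups of $\lceil N/d_i\rceil$ fresh samples. For
each $x$, take the median of the group means of $\kappa(x,\omega)\Delta_iQ_i$. The
evaluation errors contribute at most $\sqrt m$ times a negligible quantity to the
bias and to the standard deviation. By the inequalities of Chebyshev and
Hoeffding, the median differs from $M_iQ_i(x)$ by
\[
\lessapprox\sqrt m\,\tau_i\sqrt{d_i/N}\lessapprox\sqrt{m/N}\,N^{-\alpha},
\]
except with probability $\exp(-\frac18d_i\log^2N)$.

Let $\cN$ be a product of geodesic $1/(2k)$-nets of the spheres with indices
$0,\dots,i$, with $\#\cN\le(Ck)^{2d_i}$. The last estimate holds for all $x\in\cN$
outside an event of negligible probability. The Lipschitz bound of Step 1 gives
$\|Q\|_\infty\le2\max_\cN|Q|$ for $Q\in M_iV_\nu$. A best uniform fit from
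$M_iV_\nu$ to the medians on $\cN$ therefore estimates $M_iQ_i$ with the required
accuracy.

All sample points are drawn independently of the data. The method is measurable
if ties in $\cP$ are broken by a fixed order and the best fit of least $L^2$-norm
is used.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unif}]
Recover the components with $\dim V_\nu\le m_\ast$ by Lemma \ref{lem:comp}, and
replace the others by zero. In the three cases of that lemma, take respectively
\[
m_\ast=N,\qquad m_\ast=N^{2\alpha/(2r+1)},\qquad m_\ast=N^{(2\alpha+1)/(2r+1)}.
\]
The recovered components then have error $\lessapprox m_\ast^{-r}$. By Lemma
\ref{lem:reduce}(a) and (c), the total error is $\lessapprox m_\ast^{-r'}$ for
every $r'<r$. In the randomized case the error is at most $2$ on the exceptional
event, so the same bound holds in expectation. The number of samples is
$\lessapprox N$, and the proposition follows.
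\end{proof}

\section{The gap at and above the critical index}\label{sec:bump}

For $s\ge r+1$ we follow the hidden-bump argument of \cite{GLT,GV}, in a dimension
proportional to $\log N$. It requires a sharp bound on the height of a Gevrey bump
of given radius. The next lemma is proved in Appendix \ref{app:bump}.

\begin{lemma}[Gevrey bumps]\label{lem:bump}
Let $s>1$ and $0<\rho\le1$. There are an integer $1\le J\le C(s,R)\rho^{-1/(s-1)}$
and a smooth function $\theta:\R\to[0,1]$ with the following properties.
\begin{itemize}
\item[(a)] $\theta=1$ on $(-\infty,\frac14]$, $\theta=0$ on $[1,\infty)$, and
$\|\theta\|_{C^j}\le C(j,s)J^j$.
\item[(b)] For all $l$ and $v\in\cX_l$, the map
$u\mapsto e^{-sJ}\theta(\|u_l-v\|^2/\rho^2)$ satisfies \eqref{eq:gevrey} on $\cX$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:bump}
Let $\U=\U^\alpha\cap\Gev^s$ and $1\le p\le\infty$. If $s>r+1$, then
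$\beta_\ast(\U,\V_p)\le\min\{\alpha,1/p\}$. If $s=r+1$, then
$\beta_\ast(\U,\V_p)\le C(r,R)$.
\end{proposition}

\begin{proof}
Fix $0<\eta<1$ and $0<\delta\le1/200$, and put
$\chi=\log18/\log(1/(9\delta))<1$. Let $d=2^l$ be large and
$m=\lceil(9\delta)^{-d}\rceil$. The coordinate vector $y(u)$ of $d^{r+1/2}u_l$ is
uniform on $[-1,1]^d$ under $\mu$.

A ball of radius $2\delta\sqrt d$ in $\R^d$ has volume at most $(9\delta)^d$. There
are therefore points $w_1,\dots,w_m\in[-\frac12,\frac12]^d$ at mutual distances
greater than $2\delta\sqrt d$. Apply Lemma \ref{lem:bump} with
$\rho=\delta d^{-r}$, and put
\[
\vartheta_i(u)=\theta\big(|y(u)-w_i|^2/(\delta^2d)\big).
\]
These functions have disjoint supports. Each equals $1$ on a set of measure at
least $(\delta/2)^d\ge m^{-1-\chi}$. Moreover,
$J\le C_\delta d^{r/(s-1)}\le C_\delta d$.

We claim that for any $t$ distinct indices and any signs $\xi_i$,
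\[
F=\gamma_t\sum_i\xi_i\vartheta_i\in\U,\qquad
\gamma_t=e^{-sJ}(tm^\eta)^{-\alpha}.
\]
The Gevrey bound follows from Lemma \ref{lem:bump}(b) and disjointness. For
$n\le tm^\eta$ we have $E_n(F)\le\gamma_t\le n^{-\alpha}$. For $n>tm^\eta$ we have
$t\le n^{1-\eta/2}$ and $d,J=O(\log n)$. Apply Lemma \ref{lem:uni} with
$b=\lceil n^{\eta/8}\rceil$ and a large fixed order. It gives a circuit that
approximates $\theta$ on $[0,1]$ to within $n^{-\alpha-2}$, and we precompose it
with $\min\{\cdot,1\}$. Thus $F$ is within $n^{-\alpha-1}$ of a circuit of bounded
depth with $2d$ inputs and $O(t(d+b))=o(n^{1-\eta/4})$ polynomially bounded
weights. Property (C) proves the claim.

Let $N=\lfloor m/4\rfloor$. Any $2N$ points miss at least half of the supports. We
apply Lemma \ref{lem:pair} twice. First take $t=1$, a uniformly random index and
sign, and $F_2=-F_1$. This gives
$e_N^{\mathrm{ran}}\ge c\gamma_1m^{-(1+\chi)/p}$. Next take $t=m$ and independent
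random signs, and form $F_2$ by reversing the signs of the missed bumps. This gives
$e_N^{\mathrm{ran}}\ge c\gamma_mm^{-\chi}$. Letting $d\to\infty$ and then
$\eta\to0$, we obtain
\[
\beta_\ast(\U,\V_p)\le\min\Big\{\frac{1+\chi}p,\ \alpha+\chi\Big\}
+\limsup_{d\to\infty}\frac{sJ}{\log m}.
\]
If $s>r+1$, the last term vanishes, and we let $\delta\to0$. If $s=r+1$, we take
$\delta=1/200$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:lip}]
Propositions \ref{prop:hard} and \ref{prop:bump} give all upper bounds on the
rates, including those for linear functionals. Proposition \ref{prop:unif}
completes (i). It also gives the deterministic rate $r$ in (ii).

Now fix a good sample set in Proposition \ref{prop:Lp}, with $\pi=\mu$, and return
any element of $\U$ that is consistent with the data. This deterministic method
attains the rate $\alpha$ in (ii), and the rate $\min\{\alpha,1/p\}$ in (iii) for
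$p<\infty$. For $p=\infty$, the rate $0$ in (iii) is trivially attained.

For the corollary, take $s>r+1$ and $R$ so small that $\Gev^s\subset\mathbf F$.
Then apply (iii) to $\U^\alpha\cap\Gev^s$, and Proposition \ref{prop:Lp}(a) to
$\U^\alpha$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}

The theory-to-practice gap in operator learning has two separate causes. The first
is the hidden bump of \cite{GLT,GV}. It limits the rate to $1/p$ when $s>r+1$, and
it has no effect when $s<r+1$. For holomorphic operators and mean errors, every
parametric rate can therefore be attained from random samples.

The second cause is that a polynomial in many variables can be far larger at some
points than it is on average. Neither holomorphy nor nonlocal linear data removes
this obstruction. As $\alpha\to\infty$, uniform recovery retains exactly the
fraction $2r/(2r+1)$ of the parametric rate. This fraction depends on the
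regularity of the inputs, and not on $s$, $R$ or the architecture.

Several questions remain. We have not determined the exact rates at $s=r+1$, nor
the uniform rates for general compact input sets. Our methods are nonadaptive, as
in the definitions of \cite{GLT}. The deterministic uniform hardness result also
covers adaptive methods, since one may take the functionals selected for the zero
target. Our proofs do not decide whether adaptivity improves the randomized
uniform rate. Finally, the recovery methods search over large nets. They determine
the number of samples needed, and we make no claim about their running time.

\appendix

\section{Results on neural network approximation}\label{app:nn}

The constructions in this appendix use standard techniques \cite{GV,PV,Yar}.

\begin{lemma}\label{lem:uni}
Let $j,b\in\N$ and $f\in C^j([0,1])$. There is a circuit that approximates $f$ to
within $\|f\|_{C^j}b^{-j}$. It has depth $O_j(1)$ and $O_j(b)$ weights of magnitude
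$O_j(b+\|f\|_{C^j})$.
\end{lemma}

\begin{proof}
Multiply the Taylor polynomial of degree $j-1$ at each node $i/b$ by the
piecewise linear hat function of that node, and sum over the nodes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arch}]
\textbf{Property (E).}
After deleting unused neurons or channels, all widths are $O(n)$. There are then at
most $(C\ell(n)n^2)^{n+1}$ choices of depth and sparsity pattern. Each layer is
$Cn$-Lipschitz, in the Euclidean norm or in $L^2(\Omega)$, and $\cK$ is bounded.
Changing the weights by at most $h$ therefore changes the output by at most
$h(Cn)^{C\ell(n)}$. Partition the weights into intervals of length
$n^{-A}(Cn)^{-C\ell(n)}$. This gives a cover whose cardinality has logarithm
$O(n\ell(n)\log n)=n^{1+o(1)}$.

\smallskip\noindent\textbf{From circuits to ReLU networks.}
Put $b=\lceil n^{\eta/4}\rceil$ and $\phi(t)=t(1-t)$. Let $\phi_b$ be the piecewise
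linear interpolant of $\phi$ at the nodes $i/b$. Let $\varsigma_b$ be a continuous
sawtooth that maps each interval between nodes affinely onto $[0,1]$. Then
\[
\phi=\phi_b+b^{-2}\,\phi\circ\varsigma_b\qquad\text{on }[0,1].
\]
Iterating this identity $j$ times gives a ReLU network of depth $O(j)$, with
$O(jb)$ weights of size $O(b)$, that approximates $t^2$ to within $b^{-2j}$.

Consider a circuit of bounded depth with $W\le n$ weights, whose weights and inputs
are $n^{O(1)}$. All its intermediate values and local Lipschitz constants are
$n^{O(1)}$. Replace each square by a rescaled copy of the network above, with $j$
large and fixed, and use $t=t_+-(-t)_+$ for identities. This gives a ReLU network
of bounded depth $L'$, with $O(Wb)$ weights bounded by some $B=n^{O(1)}$, $B\ge1$.
Its error is below any prescribed power of $1/n$.

Divide each weight matrix by $B$, and the bias of layer $i$ by $B^i$. This divides
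the outputs by $B^{L'}$. A block with $O(b)$ unit weights multiplies a number by
$b$, so a bounded number of such blocks per output restores the scale. The result
has bounded depth and $O(Wb)$ weights of magnitude at most $1$. Since
$\ell(n)\to\infty$, this proves (C) for DeepONets.

\smallskip\noindent\textbf{Averaging neural operators.}
We must also approximate $\cL_d$, to within $n^{-A'}$ for an arbitrary fixed $A'$.
Clipping $u(x)$ at height $n^{A''}$ changes $\int ue_j$ by at most
$Cn^{-A''}\|u\|^2$. Each of $e_1,\dots,e_d$ is a product of $d_\Omega$ cosines of
frequency $O(d)$. Lemma \ref{lem:uni} with $db$ intervals approximates these to
any prescribed power of $1/n$. By the previous step, there is thus a ReLU network
$\varphi$ of bounded depth, with $O(d^2b^2)$ weights of magnitude at most $1$, such
that
\[
\Big|\cL_d(u)-\int_\Omega\varphi(u(x),x)\,dx\Big|\le n^{-A'}\qquad(u\in\cK).
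\]

An averaging neural operator can evaluate a pointwise network by writing each layer
into new channels. These channels are zero until they are written, so the averaging
term does not affect them at that step. It can also average a non-negative channel,
by using a zero row and a zero bias. We evaluate $\varphi$, average the positive and
negative parts of its outputs, and then evaluate the ReLU version of $\psi$. The
output is constant in $x$, the depth is bounded, and the number of weights is
$O((W+d^2)b^2)\le n$. This proves (C).
\end{proof}

\section{Proofs for Sections \ref{sec:poly} and \ref{sec:bump}}

\subsection{Proof of Lemma \ref{lem:sketch}}\label{app:sketch}
Let $\mathsf H$ be the $(a+1)$-fold tensor power of a normalized $d\times d$
Hadamard matrix. It is orthogonal with entries $\pm M^{-1/2}$, and it is a product
of $a+1$ matrices with $Md$ non-zero entries each. Let $G\in\{\pm1\}^{M\times d}$
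and a diagonal $M\times M$ matrix $\Xi$ consist of independent random signs. Define
a linear map $\Lambda:\R^M\otimes\R^d\to\R^M$ by
\[
\Lambda(h\otimes x)=(Gx)\odot(\mathsf H\,\Xi h),
\]
where $\odot$ is the entrywise product. Take independent copies
$\Lambda_1,\dots,\Lambda_q$ and a fixed unit vector $h_0$. Put
\[
h_j=\Lambda_j(h_{j-1}\otimes x_j),\qquad\Pi(x_1\otimes\dots\otimes x_q)=h_q .
\]
Property (d) follows from the factorization of $\mathsf H$.

Let $v\in\R^M\otimes\R^d$ have columns $v_1,\dots,v_d$, and put
$y_{ij}=(\mathsf H\,\Xi v_j)_i$. Then
\[
X:=|\Lambda v|^2-|v|^2=\sum_i\sum_{j\ne j'}G_{ij}G_{ij'}y_{ij}y_{ij'} .
\]
Thus $\E X=0$. Since $\E y_{ij}^4\le3|v_j|^4/M^2$, we have
$\E X^2\le2\sum_i\E(\sum_jy_{ij}^2)^2\le6|v|^4/M$. The variable $X$ has degree at
most four in the signs. For $2\le t\le d$, hypercontractivity gives
\[
\|X\|_{L^t}\le\gamma|v|^2,\qquad\gamma=3t^2/\sqrt M .
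\]
By the triangle inequality over slices, the same bound holds for
$\Lambda\otimes\mathrm{id}$. Now $\Pi T$ is obtained from $h_0\otimes T$ by $q$
independent maps of this form. Conditioning at each step gives
\[
\big\||\Pi T|^2-|T|^2\big\|_{L^t}\le((1+\gamma)^q-1)|T|^2\le2q\gamma|T|^2,
\]
where we used $q\gamma\le1$, which holds since $M\ge d^5$. In the same way,
$\E|\Pi T|^2=|T|^2$. Polarization gives
\begin{equation}\label{eq:jl}
\|\langle\Gamma T,T'\rangle\|_{L^t}\le Ct^2|T||T'|/\sqrt M\qquad(2\le t\le d).
\end{equation}
Taking $t=2$ and summing over an orthonormal basis of $S$ proves (a).

Let $\cN$ be the set of tensor products of $q$ points from a $1/(2q)$-net of the
unit sphere of $\R^d$, with $\#\cN\le(5q)^{qd}$. Then
$\|T\|_\vee\le2\max_{w\in\cN}|\langle T,w\rangle|$. The expected maximum of $\#\cN$
non-negative variables is at most $(\#\cN)^{1/d}\le C$ times their largest
$L^d$-norm. So \eqref{eq:jl} with $t=d$ proves (b). It also gives
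$\E\max_{w\in\cN}|\Pi w|^2\le C$.

Given $\Pi$, the variables $\langle\Pi^\top g,w\rangle$ are centred Gaussians with
variances $|\Pi w|^2$. Hence
$\E\|\Pi^\top g\|_\vee\le C\sqrt{\log\#\cN}\le C\sqrt d$. The same argument applies
to $g_0$, and (c) follows. \qed

\subsection{Proof of Lemma \ref{lem:bump}}\label{app:bump}
We use an infinite convolution, as in \cite[Theorem 1.3.5]{Hor}. For $J\in\N$ put
\[
\lambda_i=\max\{i,J\}^sJ^{1-s},\qquad B_j=\lambda_1\cdots\lambda_j .
\]
Then $i\le\lambda_i\le i^sJ$ and $\sum_i1/\lambda_i\le s/(s-1)$. Since
$J^j/j!\le e^J$ for all $j$, we also have $B_j\le e^{sJ}(j!)^sJ^{(1-s)j}$.

Let $c=3(s-1)/(8s)$. Define $\theta$ by convolving the indicator of
$(-\infty,\frac58]$ with the uniform densities on $[-c/\lambda_i,c/\lambda_i]$,
$i\ge1$. The half-widths sum to at most $3/8$. Placing one derivative on each of
the first $j$ densities gives $|\theta^{(j)}|\le c^{-j}B_j$. This proves (a).

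Let $\vartheta(u)=\theta(\|u_l-v\|^2/\rho^2)$. Along a line of unit speed through a
point of the support, the argument of $\theta$ is $q_0+q_1t+q_2t^2$, with
$|q_1|\le2/\rho$ and $|q_2|\le\rho^{-2}$. The $j$-th derivative at $t=0$ equals
\[
\sum_{i\le j/2}\binom{j-i}{i}\frac{j!}{(j-i)!}\,
\theta^{(j-i)}(q_0)\,q_1^{j-2i}q_2^i .
\]
Since $\lambda_i\ge i$, we have $B_{j-i}\,j!/(j-i)!\le B_j$. Polarization costs at
most a factor $e^j$. Therefore
\[
\|D^j\vartheta(u)\|\le(C_s/\rho)^jB_j
\le e^{sJ}(j!)^s\big(C_sJ^{1-s}/\rho\big)^j .
\]
The choice $J=\lceil(C_s/(R\rho))^{1/(s-1)}\rceil$ proves (b). \qed

\begin{thebibliography}{99}\small

\bibitem{AG} A.~Abdeljawad and P.~Grohs. Sampling complexity of deep
approximation spaces. arXiv:2312.13379, 2023.

\bibitem{AD} B.~Adcock and N.~Dexter. The gap between theory and practice in
function approximation with deep neural networks. \emph{SIAM J. Math. Data Sci.}
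3, 2021.

\bibitem{ADM1} B.~Adcock, N.~Dexter and S.~Moraga. Optimal approximation of
infinite-dimensional holomorphic functions. arXiv:2305.18642, 2023.

\bibitem{ADM2} B.~Adcock, N.~Dexter and S.~Moraga. Optimal approximation of
infinite-dimensional holomorphic functions II: recovery from i.i.d.\ pointwise
samples. arXiv:2310.16940, 2023.

\bibitem{Ahle} T.~D.~Ahle, M.~Kapralov, J.~B.~T.~Knudsen, R.~Pagh, A.~Velingker,
D.~P.~Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial
kernels. \emph{SODA}, 2020. arXiv:1909.01410.

\bibitem{BGV} J.~Berner, P.~Grohs and F.~Voigtlaender. Learning ReLU networks to
high uniform accuracy is intractable. \emph{ICLR}, 2023.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K.~Warmuth. Occam's
razor. \emph{Inform. Process. Lett.} 24, 1987.

\bibitem{BFN} S.~Brugiapaglia, N.~R.~Franco and N.~H.~Nelsen. A short tour of
operator learning theory: Convergence rates, statistical limits, and open
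questions. arXiv:2603.00819, 2026.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities
for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem{CL} A.~Chernov and T.~L\^e. Analytic and Gevrey class regularity for
parametric elliptic eigenvalue problems and applications. \emph{SIAM J. Numer.
Anal.} 62, 2024.

\bibitem{CD} A.~Cohen and R.~DeVore. Approximation of high-dimensional parametric
PDEs. \emph{Acta Numer.} 24, 2015.

\bibitem{FKKV} W.~Fernandez de la Vega, M.~Karpinski, R.~Kannan and S.~Vempala.
Tensor decomposition and approximation schemes for constraint satisfaction
problems. \emph{STOC}, 2005.

\bibitem{GLT} P.~Grohs, S.~Lanthaler and M.~Trautner. Theory-to-practice gap for
neural networks and neural operators. arXiv:2503.18219, 2025.

\bibitem{GT} P.~Grohs and M.~Tr\"odler. Limitations of learning tanh neural
networks with finite precision. arXiv:2606.11104, 2026.

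\bibitem{GV} P.~Grohs and F.~Voigtlaender. Proof of the theory-to-practice gap in
deep learning via sampling complexity bounds for neural network approximation
spaces. \emph{Found. Comput. Math.} 24, 2024. arXiv:2104.02746.

\bibitem{Gross} D.~Gross. Recovering low-rank matrices from few coefficients in any
basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential
Operators I}. Springer, 1983.

\bibitem{KLM} N.~B.~Kovachki, S.~Lanthaler and H.~Mhaskar. Data complexity
estimates for operator learning. arXiv:2405.15992, 2024.

\bibitem{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.

\bibitem{LM} G.~Lugosi and S.~Mendelson. Mean estimation and regression under
heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 2019.

\bibitem{Men} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.

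\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem{PV} P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise
smooth functions using deep ReLU neural networks. \emph{Neural Netw.} 108, 2018.

\bibitem{RM} E.~Richard and A.~Montanari. A statistical model for tensor PCA.
\emph{NeurIPS}, 2014.

\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks.
\emph{Neural Netw.} 94, 2017.

\end{thebibliography}
\end{document}
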